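# CNN-Based Projected Gradient Descent with a Guaranteed Fixed Point and an Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed projected gradient descent (RPGD) of Gupta, Jin, Nguyen, McCann, and Unser converges whichever operator takes the place of the projector. However, its limit is known to be a fixed point only when the relaxation parameters happen to stay away from zero.

We remove this assumption by detecting when RPGD stalls and handing over to a search. The resulting scheme still converges for every operator. Its limit is a fixed point for every Lipschitz operator with bounded range, such as a standard convolutional neural network (CNN) with clipped output. If the range has intrinsic dimension $d$, the residual stays below $\varepsilon$ after $O(\varepsilon^{-d})$ iterations on average, with a constant that does not depend on the number of pixels. For a fixed number of pixels, this improves to $O(\varepsilon^{-(d-1)})$.

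We also prove that no black-box method has a better exponent uniformly in the number of pixels, and that Lipschitz continuity cannot be weakened to continuity.

## I. Introduction

A common way to recover an image $x\in\mathbb R^N$ from measurements $y=Hx+n$ is to alternate a gradient step on the data-fidelity term with a learned operator $F$. One then looks for a fixed point of

$$G(x)=F(x-\gamma H^{\mathsf T}Hx+\gamma H^{\mathsf T}y),\qquad \gamma>0. \tag{1}$$

At such a point, the measurements and the learned prior are in balance. A limit that is not a fixed point has no such meaning, since it may only reflect that the steps became too short. The existing guarantees fall into three groups.

*1) Constrained Networks:* Fixed points are reached when the network is built or trained to have a suitable structure. Examples are a small Lipschitz constant of $F-\mathrm{Id}$ [2], demicontractivity [3], and a gradient or proximal form [4], [5]. These results do not cover a freely trained network.

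*2) Safeguarded Iterations:* Here the network is left free and the iteration is controlled. Blending with a contraction yields bounded iterates [6]. RPGD [1] yields convergent iterates, but identifies their limit only under a hypothesis on the run itself.

*3) General Fixed-Point Solvers:* For a Lipschitz self-map of a cube of fixed dimension $N$, finding a point with residual $\varepsilon$ takes $\Theta(\varepsilon^{-(N-1)})$ evaluations [7], [8]. This concerns one accuracy at a time, and the exponent grows with the number of pixels.

### A. Contribution

We strengthen the main theorem of [1] with a scheme that we call safeguarded RPGD (SRPGD).

- It converges for every $F$, and it has the same limit as RPGD whenever the hypothesis of [1] holds.
- Its limit is a fixed point for every Lipschitz $F$ with bounded range, given any upper bounds on the Lipschitz constant and the diameter. Nothing is assumed about the relaxation parameters or the step size.
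- Its rate is governed by the dimension of the range of $F$, which is the set of images onto which the CNN is meant to project. Neither this set nor its dimension has to be known.
- The exponent of the rate is optimal, and no method can reach a fixed point for all continuous $F$.

These are worst-case results, with cost measured in evaluations of $F$. The constants are large, and we make no claim of practical speed for the search.

### B. Roadmap for the Paper

Section II recalls RPGD and examines its hypotheses. Section III presents SRPGD and the main theorem, and Section IV gives the lower bounds. The main theorem is proved in the Appendix, and the other statements in the supplementary material.

### C. Related and Prior Work

Besides [1], the closest work is that of Chen and Deng [8], whose divide-and-conquer method attains the order $\varepsilon^{-(N-1)}$. We recover this order, for a convergent sequence, as the case $d=N$. Diakonikolas [9] obtains dimension-free bounds by restricting how much the operator expands. We allow any Lipschitz constant and use the size of the range instead.

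Convergence to a fixed point without a rate, when a modulus of continuity is known, follows from the reduction of Brouwer's theorem to weak Kőnig's lemma (see [10]). We do not claim that fact as new. To our knowledge, the two rates in terms of $d$, their validity for an always-convergent extension of RPGD, and the results of Section IV are new.

Several of our tools are borrowed. The first phase of the search combines Schauder's approximation by convex hulls of nets, a Whitney-type choice of scales, and Maurey's sampling argument, whose algorithmic use is developed in [11]. The second phase is a randomized and adaptive form of bisection by topological degree [12]. The lower bound adapts the path construction of [7]. It uses a two-dimensional strip in the spirit of [13], hidden in random directions as in [14].

## II. Theoretical Framework

### A. Notation

All norms are Euclidean, and $\mathcal B_r(x)$ is the closed ball of radius $r$ around $x$. The *residual* of $x$ is $\rho(x)=\|G(x)-x\|$. To *evaluate* a point is to compute $G$ there. A *projector* onto $\mathcal S$ is a map $P:\mathbb R^N\to\mathcal S$ that fixes every point of $\mathcal S$.

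A set is *$r$-separated* if its points are more than $r$ apart. Following Assouad [15], we call $\mathcal S$ *$(A,d)$-homogeneous* if, for all $R\ge r>0$, every $r$-separated subset of $\mathcal S$ in a ball of radius $R$ has at most $(AR/r)^d$ points. Compact smooth $d$-dimensional manifolds and finite unions of $d$-dimensional polyhedra have this property for some $A\ge1$. Every subset of $\mathbb R^N$ is $(3,N)$-homogeneous. We assume that $N\ge2$.

### B. Constrained Least Squares

When $F=P$ is a projector onto $\mathcal S$, the problem behind (1) is

$$\min_{x\in\mathcal S}\ \tfrac12\|Hx-y\|^2. \tag{2}$$

In [1], fixed points are shown to be local minimizers of (2) provided that, for every $x$, there is $\eta>0$ with

$$\langle z-Px,\;x-Px\rangle\le0\qquad\text{for all } z\in\mathcal S\cap\mathcal B_\eta(Px). \tag{3}$$

For a continuous projector, this condition is stronger than it appears.

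**Proposition 1.** *If a continuous projector $P$ onto $\mathcal S$ satisfies (3), then $\mathcal S$ is closed and convex and $P$ is the orthogonal projector. With $F=P$, every fixed point of $G$ is then a global minimizer of (2).*

This is a relative of the Bunt–Motzkin theorem on Chebyshev sets. It shows that, for a CNN with non-convex range, the meaning of the limit in [1] rests on the fixed-point property alone.

### C. Relaxed Projected Gradient Descent

Let $\alpha_0\in(0,1]$ and $0<c_k\le C<1$. (In [1], finitely many $c_k$ may exceed $C$; the experiments there use $c_k=C$.) Starting from $u_0=x_0$, RPGD sets

$$u_{k+1}=(1-\alpha_k)u_k+\alpha_kG(u_k), \tag{4}$$

where, for $k\ge1$,

$$\alpha_k=\begin{cases}c_k\,\alpha_{k-1}\,\rho(u_{k-1})/\rho(u_k),&\text{if }\rho(u_k)>c_k\,\rho(u_{k-1}),\\ \alpha_{k-1},&\text{otherwise.}\end{cases}$$

In both cases,

$$\|u_{k+1}-u_k\|=\alpha_k\rho(u_k)\le C\alpha_{k-1}\rho(u_{k-1})\le C^k\rho(x_0). \tag{5}$$

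Theorem 3 of [1] has three parts. First, $\{u_k\}$ converges for every $F$, as (5) shows. Second, if $F$ is continuous and $\inf_k\alpha_k>0$, the limit is a fixed point of $G$. Third, if $F$ is moreover a projector that satisfies (3), the limit is a local minimizer of (2).

For a Lipschitz operator, the hypothesis on $\{\alpha_k\}$ turns out to be equivalent to the conclusion of the second part. Its failure is also visible after finitely many steps.

**Proposition 2.** *Suppose that $\|G(u_{k+1})-G(u_k)\|\le\bar L\|u_{k+1}-u_k\|$ for all $k$, and let*

$$\theta=\min\{\alpha_0,\ (1-C)/(1+\bar L)\}. \tag{6}$$

*Then $\rho(u_k)\to0$ if and only if $\alpha_k\ge\theta$ for all $k$.*

A better rule for $\alpha_k$ cannot repair such a failure. The next example is similar to one in [16].

**Proposition 3.** *There is a $\sqrt2$-Lipschitz map $G$ from $\mathbb R^2$ to the unit disk for which (4) does not converge to a fixed point, whatever $u_0\ne0$ and the real numbers $\alpha_k$.*

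## III. Relaxation with a Guaranteed Fixed Point

Propositions 2 and 3 suggest that we follow RPGD while $\alpha_k\ge\theta$ and use richer updates afterward. We fix two parameters $D>0$ and $\bar L\ge1$, define $\theta$ by (6), and set

$$r_j=2^{-j}D,\qquad \lambda=(1+\bar L)\sqrt N,\qquad \kappa=(10\lambda)^{3N}.$$

### A. The Search

The first phase explores the range of $F$ by averaging earlier outputs. Let $Z$ be the list of values of $G$ that the search has obtained so far. We form $V_j$ by going through $Z$ in order and keeping each point that is more than $r_j$ away from those already kept. Thus, $V_j$ is $r_j$-separated, it only grows with time, and every point of $Z$ is within $r_j$ of it.

Let $\ell$ be the largest of $1$ and the ratios $\|G(q)-G(q')\|/\|q-q'\|$ over the points evaluated by the search. A *$j$-average* is the mean of at most $\lceil10\ell^2\rceil$ points of $V_j\cup V_{j+1}$, repetitions allowed, that are pairwise within $6r_j$. These objects are updated after each evaluation.

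The second phase bisects a box $Q$ whose longest side has length $h$. A *cut* is a cross-section of $Q$ perpendicular to that side. The cut itself is the cell of depth $0$. To *scan* a cell of depth $j$, we evaluate its center $c$.

- If $\rho(c)>\lambda h2^{-j}$, the cell is *cleared*.
- Otherwise, it is *split* into $2^{N-1}$ cells of depth $j+1$ by halving its sides. These are scanned one after the other, depth first.

> **Algorithm 1** Search from $q_0$
>
> 1. Evaluate $q_0$ and set $z_0=G(q_0)$.
> 2. **For** each level $n=0,\dots,\lceil\log_2(4\kappa)\rceil$: as long as some $j$-average with $j\le n$ has not been evaluated, evaluate one.
> 3. Let $Q$ be the cube of side $4D$ centered at $z_0$.
> 4. **Repeat:** draw a cut uniformly at random in the middle third of a longest side of $Q$, and scan it. If the scan ends, replace $Q$ by one of its two parts on which $\mathrm{Id}-G$ has nonzero degree.

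We show in the Appendix that the degrees in Step 4 are determined by the values already obtained. This also gives them a meaning when $G$ is discontinuous.

### B. The Complete Scheme

To handle arbitrary operators, we raise an *alarm* as soon as the inequality

$$\|G(q)-G(q')\|\le\min\{D,\ \bar L\|q-q'\|\} \tag{7}$$

fails, either for two consecutive RPGD iterates or for two points evaluated by the search. Once raised, the alarm stays on.

> **Algorithm 2** Safeguarded RPGD (SRPGD)
>
> **For** $k=0,1,2,\dots$:
>
> 1. Perform step $k$ of RPGD.
> 2. If $\alpha_k\ge\theta$ or the alarm is on, set $x_k=u_k$.
> 3. Otherwise, perform the next evaluation of the search from $u_{k_0-1}$, where $k_0$ is the first index with $\alpha_{k_0}<\theta$. Let $x_k$ be the earliest point of least residual that the search has evaluated.

Each iteration uses at most two evaluations. We denote by $\tau(\varepsilon)$ the first index from which $\rho(x_k)\le\varepsilon$ holds forever, and by $k_\varepsilon$ the least $k\ge0$ with $C^k\rho(x_0)\le\theta\varepsilon$.

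**Theorem 1.** *The sequence $\{x_k\}$ has the following properties, of which (i)–(iii) hold for every outcome of the cuts.*

*(i) It converges to some $x^*$, for every $F$.*

*(ii) If $\inf_k\alpha_k>0$, then $x_k=u_k$ for all large $k$.*

*(iii) If $G$ is $L$-Lipschitz with $1\le L\le\bar L$ and the range of $F$ has diameter at most $D$, then $x^*$ is a fixed point of $G$. If $F$ is also a continuous projector that satisfies (3), then $x^*$ is a global minimizer of (2).*

*(iv) Let $L$ and $D$ be as in (iii), and let the range of $F$ be $(A,d)$-homogeneous with $2\le d\le N$. Then, for all $\varepsilon\in(0,D]$,*

$$\mathbb E\,\tau(\varepsilon)\le k_\varepsilon+4\beta\,(16A)^d\left(\frac D\varepsilon\right)^{d-1}\min\left\{\frac D\varepsilon,\ \kappa\right\}, \tag{8}$$

*where $\beta=\binom{K+m}{m}$, $K=\lceil2(12A)^d\rceil$, and $m=\lceil10L^2\rceil$. For $\varepsilon\ge D/\kappa$, the bound holds without the expectation.*

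Statements (i) and (ii) retain the conclusions of [1, Thm. 3]. Statement (iii) replaces its hypothesis on $\{\alpha_k\}$ by conditions that can be met in advance. For a CNN with Lipschitz activations, $\bar L$ follows from the product of the constants of the layers and of the gradient step. Clipping the output to the dynamic range of the images provides $D$.

In (8), the term $k_\varepsilon$ is logarithmic in $1/\varepsilon$, and only $\kappa$ involves $N$. The first branch of the minimum therefore gives the order $(D/\varepsilon)^d$ uniformly in $N$. A loose bound $\bar L$ affects this branch only through $k_\varepsilon$. The second branch gives the order $(D/\varepsilon)^{d-1}$ for each fixed $N$.

## IV. Optimality

A *black-box method* knows $H$, $y$, and $\gamma$, but accesses $F$ only through evaluations. In this section, $H$, $y$, and $\gamma$ are arbitrary, except that $I-\gamma H^{\mathsf T}H$ is invertible. Every map $G$ then arises from a unique $F$ with the same range, and evaluations of the two are interchangeable.

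The exponent $d-1$ in (8) agrees with the lower bound for the $d$-dimensional cube [8] (see [17] for randomized methods in the discrete setting). One might hope to attain it uniformly in $N$. This is impossible as soon as $N$ is of order $d\log(D/\varepsilon)$.

**Theorem 2.** *There are absolute constants $L_0$ and $A_0$ with the following property. Let $d\ge2$ be an integer, and suppose that*

$$\mu=\left\lfloor\frac{D}{400\sqrt d\,\varepsilon}\right\rfloor\ge4,\qquad N\ge d+2d\log_2\mu+4.$$

*For every randomized black-box method, there is an $L_0$-Lipschitz map $G$, whose range is $(A_0,d)$-homogeneous and has diameter at most $D$, on which the method needs at least $\mu^d/4$ evaluations, with probability at least $3/4$, to evaluate a point of residual at most $\varepsilon$.*

It remains to ask whether continuity, as assumed in [1], would suffice in Theorem 1(iii). The answer is negative, even with no demand on the rate.

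**Theorem 3.** *For every deterministic black-box method, there is a continuous $F$ with bounded range for which the outputs of the method do not converge to a fixed point of $G$.*

## V. Conclusion

We have shown that unconditional convergence is compatible with a fixed-point guarantee for freely trained networks. The exponent of the cost is the dimension of the set onto which the network maps, and it is optimal uniformly in the number of pixels. We have not optimized the factor $\beta$. Its correct dependence on $L$ and $d$ remains open.

## Appendix: Proof of Theorem 1

We use three classical results.

- *Kirszbraun's theorem.* An $\ell$-Lipschitz map from a subset of $\mathbb R^N$ to $\mathbb R^N$ has an $\ell$-Lipschitz extension to $\mathbb R^N$. By projecting, we can keep its values in any closed convex set that contains the given values.
- *Kakutani's theorem.* A set-valued self-map of a nonempty compact convex set, with closed graph and nonempty convex values, has a fixed point.
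- *Brouwer degree.* For continuous maps without zeros on the boundaries involved, the degree is additive and invariant under homotopy. A nonzero degree implies a zero.

In Lemmas 1 and 2, $G$ is arbitrary, but we assume that all pairs of points evaluated by the search satisfy (7).

### A. The Averaging Phase

**Lemma 1.** *Each level $n$ of Step 2 of Algorithm 1 ends, and by then a point of residual at most $4r_n$ has been evaluated. Under the hypotheses of (iv), this takes at most $3\beta(2^{n+1}A)^d$ evaluations in total.*

*Proof.* The sets $V_j$ grow, are $r_j$-separated, and lie in $\mathcal B_D(z_0)$. Moreover, $\ell\le\bar L$. Hence only finitely many $j$-averages with $j\le n$ ever arise, and the level ends.

Consider $Z$, $V_j$, and $\ell$ at that moment. Let $\mathcal K=\operatorname{conv}Z$, and let $\tilde G:\mathbb R^N\to\mathcal K$ be an $\ell$-Lipschitz map that agrees with $G$ at the evaluated points. For $z\in\mathcal K$, put $\delta(z)=\operatorname{dist}(z,Z)\le r_0$. The closed sets

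$$E_j=\{z\in\mathcal K: r_j\le\delta(z)\le2r_j\}\quad(0\le j<n),\qquad E_n=\{z\in\mathcal K:\delta(z)\le2r_n\}$$

cover $\mathcal K$, and two of them can meet only if their indices are consecutive. Define

$$\Psi(z)=\operatorname{conv}\bigcup_{j:\,z\in E_j}\big(V_j\cap\mathcal B_{3r_j}(z)\big).$$

This set is nonempty, since $z\in E_j$ implies that $\operatorname{dist}(z,V_j)\le3r_j$. It is defined by finitely many closed conditions, so $\Psi(z')\subset\Psi(z)$ for $z'$ near $z$. Hence $\Psi\circ\tilde G$ has a closed graph. Kakutani's theorem gives $w\in\mathcal K$ with

$$w\in\Psi(z),\qquad z=\tilde G(w).$$

Let $j$ be the least index with $z\in E_j$. Then $w$ is a convex combination of points of $(V_j\cup V_{j+1})\cap\mathcal B_{3r_j}(z)$. Draw $\lceil10\ell^2\rceil$ of these points independently, with the weights of this combination. Their mean has expected squared distance at most $9r_j^2/(10\ell^2)$ from $w$. Thus, some $j$-average $q\in\mathcal B_{3r_j}(z)$ satisfies $\|q-w\|<r_j/\ell$.

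Since the level has ended, $q$ has been evaluated. Therefore,

$$\delta(z)\le\|z-G(q)\|=\|\tilde G(w)-\tilde G(q)\|<r_j.$$

Because $z\in E_j$, this forces $j=n$. It follows that $\rho(q)\le\|G(q)-z\|+\|z-q\|\le4r_n$.

Under the hypotheses of (iv), we have $\ell\le L$ and $|V_j\cup V_{j+1}|\le2(2^{j+1}A)^d$. At most $(6A)^d+(12A)^d\le K$ points of this union lie within $6r_j$ of a given one. They form at most $\beta$ multisets of size at most $m$. Every average evaluated earlier is among those counted here. Since $d\ge2$, the number of evaluations is at most

$$1+2\beta\sum_{j=0}^n(2^{j+1}A)^d\le3\beta(2^{n+1}A)^d.\qquad\blacksquare$$

### B. The Bisection Phase

Let $\mathcal G$ be the family of $\bar L$-Lipschitz maps $\mathbb R^N\to\mathcal B_D(z_0)$ that agree with $G$ at the points evaluated so far by the search. It is convex, it shrinks with time, and it is nonempty by Kirszbraun's theorem. Step 4 of Algorithm 1 maintains the following property:

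$$\text{each }\tilde G\in\mathcal G\text{ has no fixed point on }\partial Q,\text{ and }\deg(\mathrm{Id}-\tilde G,Q)\ne0. \tag{9}$$

For the initial cube, the degree is $1$, by the linear homotopy from $\tilde G$ to the constant $z_0$.

Suppose now that a scan ends, so that the cleared cells cover the cut. The residual of any $\tilde G\in\mathcal G$ is $(1+\bar L)$-Lipschitz, and a cell of depth $j$ has diameter at most $\sqrt Nh2^{-j}$. Hence $\tilde G$ has no fixed point on the cut, and its degrees on the two parts of $Q$ are defined. They do not depend on $\tilde G$, because $\mathcal G$ is convex. These are the degrees meant in Step 4. Their sum is nonzero, so (9) is preserved.

Let $h_i$ be the longest side of the $i$th box, with $h_0=4D$. Since we cut a longest side in its middle third, induction shows that all sides of this box are at least $h_i/3$, and that

$$h_i\le4D\,(2/3)^{\lfloor i/N\rfloor}. \tag{10}$$

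**Lemma 2.** *The points evaluated in Step 4 form a convergent sequence, and the infimum of their residuals is zero. Under the hypotheses of (iv), the expected number of these evaluations, up to the first one with residual at most $\varepsilon\le D$, is at most $\kappa A^d(D/\varepsilon)^{d-1}$.*

*Proof.* For the first claim, we distinguish two cases.

*Case 1: Every scan ends.* By (10), the boxes shrink to a point $\bar x$, to which the evaluated points converge. By Kirszbraun's theorem, a single map $\tilde G$ belongs to $\mathcal G$ at all times. By (9), it has a fixed point in every box, so $\tilde G(\bar x)=\bar x$. Since $G=\tilde G$ at the evaluated points, their residuals tend to zero.

*Case 2: Some scan never ends.* A cell whose scan never ends has a subcell whose scan starts and never ends. We obtain nested cells, one of each depth $j$, each of which contains all evaluations from some time on. The evaluated points therefore converge. These cells are split, so their centers have residuals at most $\lambda h2^{-j}$.

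We turn to the cost. Condition on the past up to the choice of a cut in a box with longest side $h$. Put $r=h2^{-j}$, and let $X_j$ be the number of cells of depth $j$ in the full subdivision of the cut whose center $c$ has $\rho(c)\le\lambda r$.

For such a center, $G(c)$ lies in the range of $F$, within $2\lambda h$ of the center of the box. Choose a maximal $r$-separated subset $Y$ of that portion of the range, independently of the cut. Then $|Y|\le(2\lambda A2^j)^d$, and $c$ is within $2\lambda r$ of $Y$.

The cut passes within $2\lambda r$ of a given point of $Y$ with probability at most $4\lambda r/(h/3)=12\lambda2^{-j}$. The centers form a grid with spacings at least $r/3$, so at most $(13\lambda)^{N-1}$ of them are that close to the point. Therefore,

$$\mathbb E X_j\le(13\lambda)^N(2\lambda A)^d\,2^{j(d-1)}. \tag{11}$$

Under the hypotheses of (iv), $G\in\mathcal G$, so every box contains a fixed point of $G$. If $\lambda h\le\varepsilon$, the first evaluation on the cut already has residual at most $\varepsilon$.

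If $\lambda h>\varepsilon$, then only cells with $2^j<\lambda h/\varepsilon$ are split before such a residual is found. By (11) and $d\ge2$, the expected cost of this cut up to that time is at most

$$1+2^{N-1}\sum_{j:\,2^j<\lambda h/\varepsilon}\mathbb EX_j\le2(26\lambda)^N(2\lambda A)^d(\lambda h/\varepsilon)^{d-1}.$$

By (10), $\sum_ih_i^{d-1}\le3N(4D)^{d-1}$. Since $d\le N$, the total expected cost is at most

$$1+6N(26\lambda)^N(2\lambda A)^d(4\lambda D/\varepsilon)^{d-1}\le7N(208\lambda^3)^NA^d(D/\varepsilon)^{d-1}.$$

The claim follows from $7N\le4^N$. $\blacksquare$

### C. Conclusion of the Proof

(i) If the alarm is raised, or if $\alpha_k\ge\theta$ for all $k$, then $x_k=u_k$ for large $k$, and (5) gives convergence. Otherwise, since $\{\alpha_k\}$ is nonincreasing, the search runs at every iteration from $k_0$ on and satisfies (7). By Lemmas 1 and 2, its evaluated points converge and their residuals have infimum zero.

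If one of these residuals is zero, then $x_k$ is eventually constant. If not, $x_k$ runs through a subsequence of the evaluated points, with repetitions. In both cases, $x_k$ converges and $\rho(x_k)\to0$.

(ii) The claim is clear if the alarm is raised. Otherwise, Proposition 2 applies. Since $\inf_k\alpha_k>0$ and (5) give $\rho(u_k)\to0$, we get $\alpha_k\ge\theta$ and $x_k=u_k$ for all $k$.

(iii) The alarm is never raised. If the search starts, then $\rho(x_k)\to0$ by the proof of (i). If it does not, then $\rho(x_k)\le C^k\rho(x_0)/\theta$ by (5). Continuity gives $G(x^*)=x^*$. The last assertion follows from Proposition 1.

(iv) Put $k_0=\infty$ if the search never starts. By (5), $\rho(u_k)\le\varepsilon$ whenever $k_\varepsilon\le k<k_0$. Moreover, $\rho(x_k)$ is nonincreasing for $k\ge k_0-1$. Thus, $\tau(\varepsilon)\le k_\varepsilon$ if $k_0>k_\varepsilon$. Otherwise, $\tau(\varepsilon)$ is at most $k_\varepsilon$ plus the number of evaluations that the search needs to reach residual $\varepsilon$.

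If $D/\varepsilon\le\kappa$, Lemma 1 with $n=\lceil\log_2(4D/\varepsilon)\rceil$ bounds this number by $3\beta(16AD/\varepsilon)^d$. If $D/\varepsilon>\kappa$, Lemmas 1 and 2 bound its expectation by

$$3\beta(16A\kappa)^d+\kappa A^d(D/\varepsilon)^{d-1}\le4\beta(16A)^d\,\kappa\,(D/\varepsilon)^{d-1}.$$

This proves (8). $\blacksquare$

## Supplementary Material

### A. Proof of Proposition 1

Let $\phi(x)=\|x-Px\|$, which is continuous. Fix $x$ and put $e=x-Px$. For $x'$ near $x$, we have $Px'\in\mathcal B_\eta(Px)$, so (3) gives

$$\|e\|\,\phi(x')\ge\langle e,\,x'-Px'\rangle\ge\|e\|^2+\langle e,\,x'-x\rangle.$$

Hence, near every point, $\phi$ has an affine minorant that touches it at that point. When $e=0$, the zero function serves.

This implies that $\phi$ is convex. Otherwise, on some segment, the difference between $\phi$ and its chord would have a positive maximum. At the leftmost maximizer, which is interior, the local minorant of this difference must be constant. Points just to its left would then be maximizers too, a contradiction.

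Thus, $\mathcal S=\{\phi=0\}$ is closed and convex. For any $z\in\mathcal S$, applying (3) to $Px+t(z-Px)$ with small $t>0$ gives $\langle z-Px,x-Px\rangle\le0$. This characterizes the orthogonal projector. At a fixed point $x^*$ of $G$, it reads $\langle z-x^*,H^{\mathsf T}(Hx^*-y)\rangle\ge0$ for all $z\in\mathcal S$. Since the objective is convex, $x^*$ solves (2). $\blacksquare$

### B. Proof of Proposition 2

If $\alpha_k\ge\theta$ for all $k$, then $\rho(u_k)\to0$ by (5). Conversely, if $\rho(u_k)\to0$, then (5) gives

$$\rho(u_k)\le(1+\bar L)\sum_{i\ge k}\|u_{i+1}-u_i\|\le\frac{1+\bar L}{1-C}\,\alpha_k\rho(u_k).$$

Hence $\alpha_k\ge\theta$ when $\rho(u_k)>0$. When $\rho(u_k)=0$ and $k\ge1$, we have $\alpha_k=\alpha_{k-1}$. Since $\alpha_0\ge\theta$, induction concludes the proof. $\blacksquare$

### C. Proof of Proposition 3

Let $J$ be the rotation by $\pi/2$, and let $G(x)$ be the orthogonal projection of $x+Jx$ onto the unit disk. For $x\ne0$, the vectors $x$ and $G(x)$ are linearly independent. Hence $0$ is the only fixed point, and no $u_k$ equals $0$. Whenever $\|u_k\|\le1/\sqrt2$, we have $\|u_{k+1}\|^2=(1+\alpha_k^2)\|u_k\|^2$. Thus, $u_k$ cannot tend to $0$. $\blacksquare$

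### D. Proof of Theorem 2

We construct a map whose range has diameter at most $3\mu\sqrt d$ and for which a residual below $1/120$ is hard to find. Scaling the space by $121\varepsilon$ then gives the theorem, because scaling preserves the Lipschitz and homogeneity constants.

*Step 1: A path.* Put $T=\mu^d-1$ and $\nu=N-d$, and write $x=(v,\xi)\in\mathbb R^d\times\mathbb R^\nu$. Let $p_0=0,p_1,\dots,p_T$ visit each point of $\{0,\dots,\mu-1\}^d$ once, by unit steps. Let $g_0=0$, and let $g_1,\dots,g_T$ be independent and uniform on the unit sphere of $\mathbb R^\nu$.

Denote by $p(t)$ and $g(t)$ the piecewise-linear interpolants, extended as constants outside $[0,T]$. Set $a(t)=(p(t),g(t))$ and $\Lambda=a([0,T])$. We call $a([i,i+1])$ *edge $i$*. The choice of $g$ is *admissible* if $\|g(t)\|\ge1/4$ on $[1,T]$.

A unit grid segment is at distance at least $1$ from any grid point or unit grid segment that it does not meet. Put

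$$\omega_j(v)=(3/4-\|v-p_j\|)_+,\qquad t(v)=\frac{\sum_jj\,\omega_j(v)}{\sum_j\omega_j(v)}.$$

Suppose that $v$ is within $1/8$ of $[p_i,p_{i+1}]$. Then $\omega_i(v)+\omega_{i+1}(v)\ge1/8$, and the other weights vanish near $v$. Hence $t(v)\in[i,i+1]$, and $t$ is Lipschitz near $v$ with an absolute constant.

*Step 2: The map.* Let $\Omega\subset\mathbb R^d$ be the closed ball of radius $\mu\sqrt d$ around $0$. Let $b(v)$ be the projection onto $\Omega$ of $(1-2/\|v\|)_+v$, with $b(0)=0$. The map $b$ is nonexpansive. With $\sigma=24\operatorname{dist}(x,\Lambda)$ and $t=t(v)$, define

$$G(x)=\begin{cases}a(t+3-5\sigma),&0\le\sigma\le1,\\ \big(p(t-2),\ (2-\sigma)\,g(t-2)\big),&1\le\sigma\le2,\\ \big((3-\sigma)\,p(t-2)+(\sigma-2)\,b(v),\ 0\big),&2\le\sigma\le3,\\ \big(b(v),\ 0\big),&\sigma\ge3.\end{cases}$$

The formulas agree at $\sigma=1,2,3$. The curve $a$ is $\sqrt5$-Lipschitz, $\|g\|\le1$, and $\|p(t-2)-b(v)\|\le6$ when $\sigma\le3$. Each formula is therefore locally Lipschitz with an absolute constant, so $G$ is $L_0$-Lipschitz on $\mathbb R^N$.

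*Step 3: Residuals.* Let $g$ be admissible, and let $x$ be more than $1/8$ away from edge $T-1$. We claim that $\rho(x)\ge1/120$. Note that $\rho(x)\ge\sigma/24$ whenever $G(x)\in\Lambda$.

If $\sigma\ge3$, then either $\|v\|\le2$ and $G(x)=0\in\Lambda$, or $\|v-b(v)\|\ge2$. If $\sigma\le3$, then $x$ is within $1/8$ of some edge $i\le T-2$, and one of the following cases applies.

- If $\sigma\le1/5$, the first component of $G(x)$ lies in $p([i+2,T])$, so $\rho(x)\ge7/8$.
- If $1/5\le\sigma\le1$, then $G(x)\in\Lambda$, so $\rho(x)\ge1/120$.
- If $1\le\sigma\le3$ and $i=0$, then $t\le1$ and $b(v)=0$, so $G(x)=0\in\Lambda$.
- If $1\le\sigma\le2$ and $i\ge1$, the first component of $G(x)$ lies in $p([0,i-1])$, so $\rho(x)\ge7/8$.
- If $2\le\sigma\le3$ and $i\ge1$, then $\rho(x)\ge\|\xi\|\ge1/4-1/8$.

*Step 4: The range.* The range of $G$ lies in the union of $\Omega\times\{0\}$ and the patches

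$$\Sigma_i=\{(p(t),\,s\,g(t)):\ i\le t\le i+1,\ 0\le s\le1\},\qquad0\le i<T.$$

This union has diameter at most $3\mu\sqrt d$, and each patch has diameter at most $3$. The patch $\Sigma_0$ is a triangle. For admissible $g$, every other patch is a bi-Lipschitz image of the unit square, with absolute constants. Indeed, two of its points at distance $\Delta$ have $|t-t'|\le\Delta$ and $|s-s'|/4\le3\Delta$.

Consider an $r$-separated subset of the union in a ball of radius $R\ge r$. If $r\ge4$, its first components are $r/2$-separated, so it has at most $(5R/r)^d$ points.

If $r<4$, then at most $(3R/r)^d$ of its points lie in $\Omega\times\{0\}$. The ball meets at most $(2R+3)^d$ patches. Each contains at most $C_0(\min\{R,4\}/r)^2$ of the points, where $C_0$ is absolute. Since $d\ge2$ and $(2R+3)\min\{R,4\}\le11R$, the patches contribute at most $C_0(11R/r)^d$ points. The range is thus $(A_0,d)$-homogeneous.

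*Step 5: The path is hidden.* Let $\xi$ be independent of the pair $(g_i,g_{i+1})$, where $i\ge1$. If $\xi$ is within $1/4$ of $[g_i,g_{i+1}]$, then one endpoint is within $1/2$ of the span of $\xi$ and the other endpoint. The squared distance from a uniform unit vector to a fixed plane through $0$ has the law $\mathrm{Beta}(\nu/2-1,1)$. Therefore,

$$\mathbb P\big(\operatorname{dist}(\xi,[g_i,g_{i+1}])\le1/4\big)\le2\cdot2^{-(\nu-2)}. \tag{12}$$

Let $G_j$ be defined like $G$, with $a([0,j])$ in place of $\Lambda$ in the definition of $\sigma$. It depends only on $g_1,\dots,g_{j+3}$. It agrees with $G$ at every point that is more than $1/8$ away from all edges $i\ge j$.

Run the method while answering its $k$th query $(v^k,\xi^k)$ with $G_{4k-3}$, for $k\le T/4$. Then $\xi^k$ is independent of $(g_i)_{i\ge4k-3}$. Apply (12) to each $\xi^k$ with all $i\ge4k-3$, and to $\xi=0$ with all $i\ge1$. There are at most $T^2/2$ such events, so their union has probability at most $T^22^{2-\nu}\le1/4$.

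Outside this union, $g$ is admissible and all answers agree with $G$. The run is then the true run on $G$, and none of its first $\lfloor T/4\rfloor$ queries is within $1/8$ of edge $T-1$. By Step 3, at least $\lfloor T/4\rfloor+1\ge\mu^d/4$ evaluations are needed. By averaging, there is one admissible $g$ for which this happens with probability at least $3/4$ over the randomness of the method. $\blacksquare$

### E. Proof of Theorem 3

We may assume that the method makes one query and returns one output at each step $k\ge1$. We use the standard fact that, in a connected open set $U\subset\mathbb R^N$ with $N\ge2$, any ordered pair of distinct points can be sent to any other by a homeomorphism with compact support in $U$.

Fix two open balls $W_0,W_1$ in the unit ball, at distance $3\eta>0$ from each other. We answer the queries with $\mathrm{Id}-f$, where $f$ is a homeomorphism of $\mathbb R^N$ that we modify along the way. Initially, $f=\mathrm{Id}$. The set $O(\delta)=\{x:\|f(x)\|<\delta\}$ is open and connected, and it remains so when finitely many points are removed.

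A *move of size $\delta\le1$* replaces $f$ by $f\circ\varphi$, where $\varphi$ is a homeomorphism whose support is a compact subset of $O(\delta)$ that avoids the answered queries. It changes $f$ by at most $2\delta$. It preserves all answers and all sets $O(\delta')$ with $\delta'\ge\delta$. In particular, $f=\mathrm{Id}$ outside the unit ball at all times.

We proceed in rounds $i=0,1,\dots$. At the start of round $i$, the set $O(2^{-i})$ meets both balls, and the zero $\zeta$ of $f$ has not been queried. Let $W=W_{i\bmod2}$, and let $W'$ be the other ball. Choose unqueried points

$$w\in W\cap O(2^{-i}),\qquad w'\in W'\cap O(2^{-i}),\qquad\zeta'\in O(2^{-i-1})\setminus\{\zeta\}.$$

Make a move of size $2^{-i}$ with $\varphi(w)=\zeta$ and $\varphi(w')=\zeta'$. The zero of $f$ is now in $W$, and $O(2^{-i-1})$ meets both balls.

We then let the method run. Whenever its $k$th query is the current zero, we displace that zero before answering, by a move of size $2^{-i-k}$ supported in $W$. The round ends at the next output within $\eta$ of $W$. The conditions for round $i+1$ then hold.

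The sizes of all moves are summable, so $f$ converges uniformly to a continuous map $f_\infty$. The map $G=\mathrm{Id}-f_\infty$ is continuous, bounded, and consistent with every answer.

If all rounds end, the outputs come within $\eta$ of each ball infinitely often and do not converge. If some round never ends, then $f$ no longer changes outside $W$ after the first move of that round. All fixed points of $G$ then lie in $W$, while the outputs stay more than $\eta$ away from $W$. $\blacksquare$
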